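# "Theory of Mind" When Moves Are Simultaneous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte, Robalino and Robson show that, in games of perfect information, almost all of an opponent's preferences are revealed if the $n$-th outcome arrives at date $n^\alpha$ with $\alpha>2$, whatever the size of the game. We show that this guarantee fails when moves are simultaneous. There are $I$ players with $A$ actions each, and conjectures are unobserved. We find the exponent above which rationality reveals almost all pairwise rankings, for all preferences and all rational play. It is $1+A^{I-1}-A$. Common knowledge of rationality lowers it by exactly $1/A$ if $I,A\ge3$, and otherwise leaves it unchanged. When $I,A\ge3$, no finite order of reasoning attains the common knowledge exponent. The lower bounds concern what can be deduced under the least informative rational play. Accurate guessing is possible whenever $\alpha>1$.

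## 1. Introduction

A player with a theory of mind (*ToM*) carries what she has learned about an opponent's preferences from one game to another. Monte, Robalino and Robson (2012), henceforth MRR, measure the value of this ability by the amount of novelty it can absorb. Games are assembled at random from a growing pool, whose $n$-th outcome arrives at about date $n^\alpha$. With $I$ stages and $A$ moves at each node, a naive player needs $\alpha>A^I$ to have seen almost every game. For a *ToM* player, $\alpha>2$ is enough.

This result has three notable features. The exponent 2 does not depend on the size of the game. It does not depend on what players do while they are unsure of one another. Finally, as MRR stress in their conclusion, it does not reflect the depth of the hierarchy of beliefs.

All of this concerns perfect information. In their Section 4, MRR leave open whether anything can be learned from normal form games. The obstacle is that a choice there reflects both a preference and a conjecture about the other players.

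We answer this question in their environment, with their notion of revelation, and without assuming equilibrium. Learning is possible. However, a guarantee that holds for all rational play must give up the other two features.

First, size matters. If only rationality is known, the critical exponent is $1+A^{I-1}-A$. It equals 3 for three players with two actions each, and in that case no amount of higher order reasoning lowers it.

The reason is as follows. A player faces $A^{I-1}$ profiles of her opponents. With three or more players, some action of hers is a best reply to two of these profiles. If she takes it, she has two explanations for her choice, and changing the rank of one outcome typically destroys at most one. She can be cornered only if the game repeats outcomes at least $A^{I-1}-A$ times. Conversely, that many repetitions, arranged in a Condorcet cycle, do corner her.

Second, depth matters when $I,A\ge3$. A little knowledge about one player occasionally rules out some of his actions. This deprives another player of explanations, so more is revealed about her, and the process repeats. Each round uses one more order of reasoning. We find the limit of this process exactly, and show that finite orders approach it geometrically without reaching it.

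## 2. The Model

### *2.1. The Environment*

There are $I\ge2$ large populations. Population $i$ has a fixed strict linear order $\succ^i$ on $Z=\{1,2,\dots\}$, which is private information. The outcomes available in period $t$ are $Z_t=\{1,\dots,n_t\}$. There are $N$ outcomes initially.

Each player has $A\ge2$ actions. Write
$$T=A^I,\qquad C=A^{I-1},\qquad d=C-A .$$
The game $\Gamma_t$ assigns an outcome to each of the $T$ action profiles. Player $i$ sees it as a matrix with $A$ *rows*, her own actions, and $C$ *columns*, the profiles of the others. We retain MRR's specification of novelty.

**A1:** *For some $\alpha>0$, the $k$-th new outcome arrives at date $\lfloor (N+k)^\alpha\rfloor$. The $T$ entries of $\Gamma_t$ are uniform on $Z_t$, and independent of each other and of the past.*

### *2.2. Strategies and Histories*

After seeing $\Gamma_t$, the populations simultaneously choose actions $a^i_t$. Games and actions become public. Payoffs and conjectures do not. As in MRR, players are myopic.

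Given a game, an order $\succ$ and a nonempty set $Q$ of columns, let $J(\succ,Q)$ be the set of rows that are rational for a player who is sure that the column lies in $Q$. Put $J(\succ,\emptyset)=\emptyset$.

**A2:** *$J(\succ,Q)$ is increasing in $Q$, and depends on $\succ$ only through its ranking of the outcomes in the game. It contains every best reply to a single column of $Q$. It contains no row that another row strictly dominates on $Q$.*

This covers best replies to point conjectures and avoidance of dominated actions. It also covers expected utility maximization for some belief and some utility representing $\succ$ (Börgers, 1993). The results hold for each of these notions.

### *2.3. Cognitive Types*

Theory types differ in their order of reasoning. Let $R^{i,0}_t$ contain all of $i$'s actions, and write $R^{-i,m}_t=\prod_{j\ne i}R^{j,m}_t$. For $m\ge1$ define
$$V^{i,m}_t=\big\{\succ\ :\ a^i_\tau\in J(\succ,R^{-i,m-1}_\tau)\text{ for all }\tau\le t\big\},$$
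$$R^{i,m}_t=\bigcup_{\succ\,\in V^{i,m}_{t-1}}J(\succ,R^{-i,m-1}_t),$$
where $\succ$ ranges over strict linear orders on $Z$. Thus $V^{i,m}_t$ contains the preferences that $i$ might have, and $R^{i,m}_t$ the actions she might take. By induction both shrink with $m$. Their intersections over $m$ define the case $m=\infty$, with the convention $\infty-1=\infty$.

Play has *order $m$* if $a^i_t\in J(\succ^i,R^{-i,m-1}_t)$ for all $i$ and $t$. Order 1 is rationality, and order $\infty$ corresponds to common knowledge of rationality. Play of order $m$ also has every lower order. It can always be continued, because the true preferences remain in $V^{i,m}$ and so the sets $R^{i,\ell}$, $\ell\le m$, are nonempty.

A pair of outcomes is *revealed* if all orders in $V^{i,m}_t$ rank it in the same way. This is MRR's criterion that the opposite ranking be incompatible with the history. Unlike MRR, we let theory types use transitivity, which only strengthens the lower bounds. Let $L^{i,m}_t$ be the revealed fraction of $Z_t\times Z_t$.

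## 3. Results

Say that *revelation is guaranteed* at order $m$ if $L^{i,m}_t\to1$ almost surely for every $i$, every $N$, all preferences and all play of order $m$. The *critical exponent* $\alpha_m$ is the infimum of those $a$ such that revelation is guaranteed for every $\alpha>a$. All proofs are in the Appendix.

**Theorem 1:** *Assume A1–2. Suppose $m=1$, or else $1\le m\le\infty$ and $\min\{I,A\}=2$.*

*A) If $\alpha<1+d$, then for all preferences and every $N$ there is play of order $m$ under which $L^{i,m}_t\to0$ almost surely for every $i$.*

*B) If $\alpha>1+d$, revelation is guaranteed.*

With two players, then, normal form games suffice for learning whenever $\alpha>1$. With more players the critical exponent is at least 3, and it grows exponentially in $I$.

### *3.1. General Environments*

Higher orders of reasoning matter in the remaining cases. Let $S_m(x)=1+x+\dots+x^{m-1}$, with $S_0=0$ and $1/S_\infty=0$. Define
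$$\alpha^*=1+d-\frac1A .$$

**Theorem 2:** *Assume A1–2. Suppose $I,A\ge3$ and $1\le m\le\infty$.*

*A) If*
$$\alpha<\alpha^*+\frac{1}{A\,S_m(Ad)},$$
*then for all preferences there is play of order $m$ under which $L^{i,m}_t\to0$ for every $i$, with a probability that tends to one as $N\to\infty$.*

*B) If*
$$\alpha>\alpha^*+\frac{1}{A\,S_m((A-2)C)},$$
*revelation is guaranteed.*

In particular, $\alpha_\infty=\alpha^*$, while $\alpha_m>\alpha^*$ for every finite $m$. For each finite order there is thus a rate of novelty at which that order can fail completely, but some higher finite order must succeed. As $\alpha\downarrow\alpha^*$, the least order that guarantees revelation is $\Theta\big(\log\frac1{\alpha-\alpha^*}\big)$.

The table compares the exponents. The naive exponent depends only on which games are drawn, so it is the same as in MRR.

| $I$ | $A$ | *ToM*, perfect information (MRR) | $\alpha_1$ | $\alpha_\infty$ | Naive |
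|---|---|---|---|---|---|
| 2 | any | 2 | 1 | 1 | $A^2$ |
| 3 | 2 | 2 | 3 | 3 | 8 |
| 4 | 2 | 2 | 7 | 7 | 16 |
| 3 | 3 | 2 | 7 | 20/3 | 27 |

In the last row, $\alpha_2-20/3$ lies in $[1/57,\,1/30]$ and $\alpha_3-20/3$ lies in $[1/1029,\,1/273]$. The comparison in the first row should be read bearing in mind that MRR's types forgo transitivity.

## 4. Extensions

A theory type who is content to guess does much better than one who deduces.

**Theorem 3:** *Assume A1–2, $\alpha>1$, and play of order 1. Almost surely, the largest fraction of $Z_t\times Z_t$ that is ranked wrongly by an order in $V^{i,1}_t$ tends to zero.*

For $1<\alpha<1+d$, therefore, every surviving theory of the opponent is almost entirely right, and yet almost every pairwise ranking can remain in doubt. Our lower bounds limit knowledge in MRR's sense. They do not say that *ToM* has no payoff advantage in this range.

The players need not have equally many actions when $m=1$. The proof of Theorem 1 then treats each player separately, and applies to any $A\times C$ matrix with $C\ge A\ge2$. For example, the row player in a $2\times4$ game has critical exponent 3.

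## 5. Related Work in Economics and Other Literatures

The environment and the question come from MRR. Robalino and Robson (2016) and Kimbrough, Robalino and Robson (2017) develop their approach for sequential games. MRR also observe that learning survives when normal form games are mixed with games of perfect information. That is consistent with our results, in which every game is simultaneous.

The sets $R^{i,m}$ adapt rationalizability (Bernheim, 1984; Pearce, 1984) to restricted information about payoffs, in the manner of Battigalli and Siniscalchi (2003). Liang (2019) studies rationalizability when beliefs are restricted by common data. The closest antecedent of Theorem 2 is Aradillas-Lopez and Tamer (2008), who show that identified sets of payoff parameters shrink with the order of rationality. Bergerault, Kone and Ramponi (2026) obtain rates for learning rewards when a Stackelberg leader chooses the experiments. We know of no earlier critical exponents for revelation in simultaneous-move games.

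Several ideas are borrowed. The cycles below are those that upset supermajority rules (Greenberg, 1979; Nakamura, 1979), with columns in the role of voters. The contrast between guessing and deducing is that between ordinary and reliable learning (Rivest and Sloan, 1988). Proposition 1 uses the counting argument of Blumer et al. (1987). The argument of Section 7.2.2, that a small set of errors cannot sustain itself, resembles arguments for planted graph coloring (Alon and Kahale, 1997).

## 6. Conclusions

The independence of MRR's exponent from the size of the game rests on the observability of moves. Without it, the exponent that guarantees revelation depends on the number of conjectures that could explain a choice. When $I,A\ge3$, it also depends on the order of reasoning.

We have not determined $\alpha_m$ exactly for $1<m<\infty$ and $I,A\ge3$, or what happens at the critical values. Our lower bounds also allow mistaken conjectures and do not let observers know how conjectures are formed. Under an equilibrium assumption the exponents could be different.

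## 7. Appendix

Throughout, $c$ and $K$ are positive constants that may change from line to line. They may depend on fixed parameters, but not on $n$, $t$ or $N$. Section 7.1 proves the A) parts, and Section 7.2 proves the rest.

### 7.1. No Learning in the Limit

At most $(n+1)^\alpha$ periods have $n_t\le n$. Summing over dyadic ranges of $n_t$ gives, for each $\delta>0$,
$$\sum_t n_t^{-\alpha-\delta}\le KN^{-\delta}.\tag{1}$$

The number of *repeats* in a set of cells is the number of cells minus the number of distinct outcomes in them. A fixed set of cells of $\Gamma_t$ has at least $k\ge0$ repeats with probability at most $Kn_t^{-k}$.

Fix a player. Assign each column to her true best reply, breaking ties by the least index. A row is *hedged on $Q$* if, for every outcome $z$, some column of $Q$ that is assigned to this row does not contain $z$. A row hedged on $Q$ is hedged on every larger set.

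**Lemma 1:** *If the columns of $Q$ are assigned to at most $k$ rows, and no row is hedged on $Q$, then $Q$ has at least $|Q|-k$ repeats.*

*Proof.* Suppose $q\ge1$ columns of $Q$ are assigned to a row. Since the row is not hedged, these columns share an outcome, which gives $q-1$ repeats. Sum over rows. ∎

A *$z$-variant* of $\succ^i$ is an order that agrees with it on $Z\setminus\{z\}$. Call $z$ *$\ell$-free* if, for every $i$, all $z$-variants of $\succ^i$ belong to the current $V^{i,\ell}$. No pair of distinct outcomes that includes an $m$-free outcome is revealed. Hence, if all outcomes outside a set $E$ are $m$-free,
$$L^{i,m}_t\le(|E|/n_t)^2+1/n_t.\tag{2}$$

**Lemma 2:** *Suppose $z$ is $\ell$-free at the start of period $t$.*

*i) If profile $a$ yields $z$, then $a^j\in R^{j,\ell}_t$ for all $j$. If also $A=2$, every $R^{j,\ell}_t$ contains both actions.*

*ii) Under play of order $\ell$, $z$ remains $\ell$-free if it does not occur in $\Gamma_t$, or if every player $i$ chooses a row hedged on $R^{-i,\ell-1}_t$.*

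*Proof.* i) The outcome $z$ is free at every level up to $\ell$, so we can use induction on the level. Under the variant that puts $z$ first, $a^j$ is a best reply to $a^{-j}$. If $A=2$, the other action is a best reply to $a^{-j}$ under the variant that puts $z$ last.

ii) In the first case every $z$-variant agrees with the truth on $\Gamma_t$. In the second, the chosen row is a best reply to a permitted column that does not contain $z$, and it remains so under every $z$-variant. ∎

The *hedging rule* tells $i$ to play a row hedged on $R^{-i,m-1}_t$ if there is one, and otherwise a best reply to some column of that set. It produces play of order $m$.

**Proof of Theorem 1A.** Use the hedging rule. Call a game *degenerate* if it has at least $d$ repeats. Let $E_t$ consist of all outcomes in degenerate games up to date $t$.

We claim by induction that every $z\notin E_t$ is $m$-free after period $t$. By Lemma 2(ii), we need only consider $z$ occurring in $\Gamma_t$, which is then nondegenerate. This cannot happen if $I=2$, since then $d=0$. In the other cases $R^{-i,m-1}_t$ contains all $C$ columns, by definition if $m=1$ and by Lemma 2(i) if $A=2$. Lemma 1 gives every player a hedged row, and Lemma 2(ii) completes the induction.

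Since $\alpha<1+d$, (1) gives
$$\mathbb E\sum_t\frac{|E_t|-|E_{t-1}|}{n_t}\le K\sum_t n_t^{-1-d}<\infty .$$
By Kronecker's lemma, $|E_t|/n_t\to0$ almost surely. Now apply (2). ∎

**Proof of Theorem 2A.** For $E\subseteq Z_t$, let $Q^i(E)$ be the set of $i$'s columns that have an entry outside $E$. Let $\mathcal B(E,k)$ be the event that, for some $i$, the set $Q^i(E)$ has at least $|Q^i(E)|-k$ repeats.

Suppose $E$ is determined by the past and $|E|\le n_t^{1-\beta}$, where $0\le\beta\le1/A$. Then, conditionally on the past and for $k\le A$,
$$\mathbb P\big(\mathcal B(E,k)\big)\le Kn_t^{-A\beta(C-k)}.\tag{3}$$
To see this, fix a player and $q$ of her columns. They lie entirely in $E$ with probability at most $n_t^{-A\beta q}$. Independently, the other columns have at least $C-q-k$ repeats with probability at most $Kn_t^{-(C-q-k)_+}$. Since $A\beta q+(C-q-k)_+\ge A\beta(C-k)$, a union bound gives (3).

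**Part 1: $m=\infty$.** Use the hedging rule. Start from $E_0=\emptyset$, and add all outcomes of $\Gamma_t$ whenever $\mathcal B(E_{t-1},A)$ occurs.

By induction, outcomes outside $E_t$ are $\infty$-free. Indeed, Lemma 2(i) gives $Q^i(E_{t-1})\subseteq R^{-i,\infty}_t$. If $\mathcal B(E_{t-1},A)$ fails, Lemma 1 gives every player a hedged row. Lemma 2(ii) then covers every outcome outside $E_t$.

Put $\beta=1/A$. Let $\tau$ be the first date at which $|E_t|>n_t^{1-\beta}$, and define
$$W=\sum_{t\le\tau}(|E_t|-|E_{t-1}|)\,n_t^{\beta-1}.$$
If $\tau<\infty$, then $W\ge|E_\tau|\,n_\tau^{\beta-1}>1$. By (3),
$$\mathbb P(\tau<\infty)\le \mathbb EW\le K\sum_t n_t^{-\alpha^*}.$$
This tends to zero as $N\to\infty$, by (1). On $\{\tau=\infty\}$, (2) gives the result.

**Part 2: $m<\infty$.** Write $h=\alpha-\alpha^*$. Choose $h'>\max\{h,0\}$ with $Ah'S_m(Ad)<1$. For $0\le\ell\le m$ put
$$x_\ell=Ah'S_\ell(Ad),\qquad \beta_\ell=(1-x_\ell)/A>0 .$$
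Then $x_\ell=Ah'+Ad\,x_{\ell-1}$. Since $x_m<1$, we have $x_{m-1}<1/(Ad)\le1/(d+1)$.

We maintain sets $\emptyset=E^0\subseteq E^1\subseteq\dots\subseteq E^m$, all initially empty. There is an *alarm at level $\ell\ge1$* if $\mathcal B(E^{m-1},A-1)$ occurs, or if $\mathcal B(E^k,A)$ occurs for some $k<\ell$. In that case all outcomes of the game are added to $E^\ell$ at the end of the period.

Write $Q_k=Q^i(E^k)$, so that $Q_0\supseteq\dots\supseteq Q_{m-1}$. A row is *available* if some column of $Q_{m-1}$ is assigned to it. Player $i$ chooses an available row hedged on $Q_k$, with $k\le m-1$ as large as possible. If there is none, she plays a best reply to some column of $R^{-i,m-1}_t$. This rule uses only her own preferences and public information.

We claim that outcomes outside $E^\ell$ are $\ell$-free, for each $\ell\ge1$. Suppose this holds at the start of a period. Lemma 2(i) gives $Q_k\subseteq R^{-i,k}_t$, so the prescribed play has order $m$. If there is no alarm at level $\ell$, there are two cases.

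- All $A$ rows are available. Lemma 1, applied to $Q_{\ell-1}$, gives a row hedged on $Q_{\ell-1}$.
- At most $A-1$ rows are available. Lemma 1, applied to $Q_{m-1}$, gives an available row hedged on $Q_{m-1}$.

In both cases the chosen row is hedged on $Q_{\ell-1}$. Lemma 2(ii) therefore preserves the claim.

As long as $|E^k|\le n_t^{1-\beta_k}$ for all $k$, (3) bounds the probability of an alarm at level $\ell$ by
$$Kn_t^{-(1-x_{m-1})(d+1)}+Kn_t^{-(1-x_{\ell-1})d}\le Kn_t^{-(1-x_{\ell-1})d}.$$
Let $\tau$ be the first date at which some $|E^\ell_t|$ exceeds $n_t^{1-\beta_\ell}$. Form $W$ as in Part 1 for each level, and sum over levels. Since
$$\beta_\ell-1-(1-x_{\ell-1})d=-\alpha-(h'-h),$$
(1) gives $\mathbb P(\tau<\infty)\le KN^{-(h'-h)}$. Finally, apply (2) to $E^m$. ∎

### 7.2. Results About Learning

Assume now that $\alpha>1$, and fix $\varepsilon\in(0,1)$. *Window $n$* consists of the periods with $n\le n_t<(1+\varepsilon)n$. Divide it into a fixed number of consecutive *phases* of nearly equal length, numbered from 0. Each has $\Theta(n^\alpha)$ periods.

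In each such period, any given game with outcomes in $[n]=\{1,\dots,n\}$ has probability $\Theta(n^{-T})$. The number $X$ of draws in a phase from a fixed family $F$ of these games is thus a sum of independent indicators, with mean $\mu=\Theta(|F|n^{\alpha-T})$. We use the Chernoff bounds
$$\mathbb P(X\le\mu/2)\le e^{-\mu/8},\qquad \mathbb P(X\ge x)\le2^{-x}\quad(x\ge6\mu).\tag{4}$$
"Eventually" means almost surely for all large $n$. All failure probabilities below are summable in $n$, so the Borel–Cantelli lemma applies.

Let $\rho^i(z)\in\{1/n,\dots,1\}$ be the normalized rank of $z$ in $[n]$ under $\succ^i$, with the best outcome at 1. Under another order, the *displacement* $\Delta(z)$ is the new normalized rank minus $\rho^i(z)$. Put $D_\eta=\{z:|\Delta(z)|>\eta\}$.

For the B) parts it suffices to show that the following holds eventually, for each $i$ and $\varepsilon$.

> $(*)$ At the end of window $n$ there is a set $G\subseteq[n]$, with $|G|\ge(1-\varepsilon)n$, such that no order in $V^{i,m}$ displaces an element of $G$ by more than $\varepsilon$.

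Indeed, pairs in $G$ whose ranks differ by more than $2\varepsilon$ are then revealed. Taking $n=\lfloor n_t/(1+\varepsilon)\rfloor$ gives $\liminf_t L^{i,m}_t\ge(1-6\varepsilon)/(1+\varepsilon)^2$.

#### 7.2.1. Auxiliary Results

The three propositions stated here are proved in Sections 7.2.4–7.2.6. The first says that few outcomes can be displaced at once.

**Proposition 1:** *Let $\gamma=(\alpha-1)/(2T)$ and $\eta>0$. Eventually, after phase 0, every order in $V^{i,1}$ has $|D_\eta|\le n^{1-\gamma}$.*

Theorem 3 follows. A wrongly ranked pair has a member outside $[n]$, or has a member in $D_\eta$, or has ranks within $2\eta$ of each other. Such pairs form a fraction $O(\varepsilon+\eta)+o(1)$ of all pairs.

We next describe the games that corner a player. Number her rows modulo $A$. A *template* on a set of her columns is specified as follows.

- The columns are divided into nonempty *groups* $1,\dots,A$. In a column of group $r$, the cell in row $r+k$ has *height* $k$, for $k=1,\dots,A$. Thus row $r+1$ is lowest and row $r$ is highest.
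- Each group is divided into nonempty *blocks*, and each block has a sign.
- The *pivot* of a block consists of its cells of height 1 if the sign is $+$, and its cells of height $A$ if the sign is $-$.
- Each pivot is one *slot*. Every other cell of these columns is a slot by itself.

A game *fits* the template if all cells of each slot hold the same outcome. It is an *$\eta$-cycle* if, in addition, the true rank rises by an amount in $(2\eta,3\eta]$ from each height to the next, in every column of the template. The pivots of group $r$ are *active* if the player chooses row $r$.

**Proposition 2:** *Consider an $\eta$-cycle. Suppose an order displaces each pivot of group $r$ by more than $3A\eta$ in the direction of its sign, and displaces no other slot by more than $\eta$. Under that order, row $r+1$ strictly dominates row $r$ on the columns of the template.*

Call $z$ *$\eta$-interior* if $3A\eta<\rho^i(z)\le1-3A\eta$. Suppose $G$ omits at most $\eta n/2$ elements of $[n]$. Then:

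> $(**)$ Given $\eta$-interior pivots, the other slots can be filled one at a time from $G$ to make an $\eta$-cycle, with at least $\eta n/2-1$ choices for each slot.

To see this, work away from the pivot in each column. Each step requires a rank in a given subinterval of $(0,1]$ of length $\eta$.

Finally, call $(z,z')\in[n]^2$ *$\zeta$-loose* for $i$ if, after phase 0, some order in $V^{i,1}$ has both $z$ and $z'$ in $D_\zeta$.

**Proposition 3:** *Suppose $I,A\ge3$ and $\alpha>\alpha^*$. For each $\zeta>0$, the number of $\zeta$-loose pairs is almost surely $o(n^2)$.*

#### 7.2.2. Proof of Theorem 1B

It suffices to treat $m=1$. Put $\theta=\alpha-1-d>0$. Fix two templates on all $C$ columns, each with one block per group. In one every sign is $+$, and in the other every sign is $-$. Each has $T-d$ slots.

For fixed $\eta$ and either template, the following eventually hold in phase 0.

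**(a)** For every set $U$ of at least $\eta n$ outcomes that are $\eta$-interior, and every $G$ omitting at most $\eta n/2$ outcomes, at least $cn^{1+\theta}$ draws are $\eta$-cycles with all pivots in $U$ and all other slots in $G$.

**(b)** For every $D\subseteq[n]$, at most $K(|D|^2n^{\theta-1}+|D|\log n)$ draws fit the template and have two slots in $D$.

For (a), the family has at least $cn^{T-d}$ members by $(**)$. Apply (4) and a union bound over at most $4^n$ pairs $(U,G)$. For (b), the mean is at most $K|D|^2n^{\theta-1}$. With a large enough constant in (b), (4) bounds the failure probability for a nonempty $D$ by $n^{-4|D|}$. There are at most $n^{|D|}$ sets of each size.

Put $\kappa=\min\{\gamma,\theta\}/2$ and $M=\lceil1/\kappa\rceil$. Let $\eta_k=(20A)^k\eta_0$, with $\eta_0$ chosen so that $\eta_M=\varepsilon$. We construct sets $[n]=G_0\supseteq\dots\supseteq G_M$, where $G_k$ omits at most $\eta_kn/2$ outcomes.

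Let $c_k$ be the constant in (a) for $\eta_k$. An outcome belongs to $G_{k+1}$ if it is an $\eta_k$-interior element of $G_k$ and passes the following test for both templates: it is the active pivot in at least $c_kn^\theta$ drawn $\eta_k$-cycles with all slots in $G_k$.

For each template, fewer than $\eta_kn$ interior elements of $G_k$ fail the test. Otherwise, apply (a) with $U$ the set of failures. Whichever rows were played, one of these outcomes was active at least $c_kn^\theta$ times, a contradiction. Thus the number of outcomes omitted by $G_{k+1}$ is at most
$$\eta_kn/2+(6A\eta_kn+2)+2\eta_kn\le\eta_{k+1}n/2 .$$

Now fix any order in $V^{i,1}$, and put $D^k=G_k\cap D_{\eta_k}$. These sets decrease with $k$, and $|D^0|\le n^{1-\gamma}$ by Proposition 1.

Take $z\in D^{k+1}$ and the template whose sign is that of $\Delta(z)$. In each cycle counted in the test for $z$, the row played is undominated under our order. By Proposition 2, some other slot is displaced by more than $\eta_k$. Each of these draws therefore has two slots in $D^k$.

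A draw has only one active pivot for each template. Hence (b) gives, for large $n$,
$$|D^{k+1}|\le K|D^k|\left(\frac{|D^k|}{n}+\frac{\log n}{n^\theta}\right)\le n^{-\kappa}|D^k| .$$
It follows that $|D^M|\le n^{-\gamma}<1$. So $G_M$ satisfies $(*)$. ∎

#### 7.2.3. Proof of Theorem 2B

Write $h=\alpha-\alpha^*$ and $B=(A-2)C$. If $m=\infty$, the hypothesis also holds for some finite order, so we may take $m$ finite. Choose $h'\in(0,h)$ with $Ah'S_m(B)>1$, and now put
$$x_\ell=Ah'S_\ell(B),\qquad\beta_\ell=(1-x_\ell)/A .$$
Lowering $m$ if necessary, we may assume that $\beta_m<0\le\beta_\ell$ for all $\ell<m$.

Use phases $0,\dots,m$. Let $\eta_\ell=(20A)^{\ell-1}\eta_1$, where $(6A+3)\eta_m=\varepsilon$. Say that $z$ is *$(\ell,\sigma)$-blocked* for $i$ if no order in the current $V^{i,\ell}$ displaces it by more than $3A\eta_\ell$ in the direction $\sigma$. A blocked outcome stays blocked.

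We prove the following by induction on $\ell=1,\dots,m$.

**Claim:** *Fix a player $i$, a sign $\sigma$ and, for each $n$, a nonrandom set $Y$ of outcomes that are $\eta_\ell$-interior for $i$. Eventually, after phase $\ell$, either all but $\eta_\ell n$ elements of $Y$ are $(\ell,\sigma)$-blocked, or at least $n^{1-\beta_\ell}$ of them are.*

**Part 1: Outcomes that an opponent is known to dislike.** Suppose $\ell\ge2$, and pick $j\ne i$. Apply the Claim at level $\ell-1$ to player $j$, the sign $+$, and the set
$$\{z:3A\eta_{\ell-1}<\rho^j(z)\le6A\eta_{\ell-1}\}.$$
Since $\beta_{\ell-1}\ge0$, either alternative gives a set $P$ of at least $cn^{1-\beta_{\ell-1}}$ blocked outcomes. Every order in $V^{j,\ell-1}$ gives each of them a rank of at most $9A\eta_{\ell-1}$.

Let $G=\{z:\rho^j(z)>10A\eta_{\ell-1}\}$. This set omits at most $\eta_\ell n/2$ outcomes.

**Part 2: Games that block a new outcome.** Take a template for $i$ on the $2C/A$ columns with $a^j\in\{1,2\}$, with one block per group and every sign equal to $\sigma$. Group 1 consists of the columns with $a^j=1$. The other groups divide the columns with $a^j=2$, which is possible since $C/A\ge A$. Thus the cells with $a^j=1$ and those with $a^j=2$ share no slot.

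Call a game *useful* if:

- the $B$ cells with $a^j\ge3$ hold elements of $P$;
- it is an $\eta_\ell$-cycle with every slot in $G$;
- its pivots are elements of $Y$ that are not yet blocked;
- no two slots hold a pair that is $\eta_1$-loose for $i$ or for $j$.

Suppose a useful game is drawn in period $t$ of phase $\ell$. Any order in $V^{j,\ell-1}_{t-1}$ displaces at most one slot by more than $\eta_1$. Under that order, one of $j$'s actions 1 and 2 therefore yields only outcomes ranked above $9A\eta_{\ell-1}$. This action strictly dominates actions $3,\dots,A$. Hence $R^{j,\ell-1}_t\subseteq\{1,2\}$, and $R^{-i,\ell-1}_t$ contains only columns of the template.

Suppose now that an order in $V^{i,\ell}_t$ displaced the active pivot by more than $3A\eta_\ell$ in the direction $\sigma$. It could then displace no other slot by more than $\eta_1\le\eta_\ell$. By Proposition 2, the row played would be strictly dominated on $R^{-i,\ell-1}_t$, a contradiction. So every useful game blocks a new element of $Y$.

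For $\ell=1$, use a template of the same kind on all $C$ columns. Take $G=[n]$ and drop the conditions involving $j$. The preceding paragraph then applies unchanged.

**Part 3: Counting useful games.** Suppose at least $\eta_\ell n$ elements of $Y$ are unblocked. At least $\eta_\ell n/2$ of them lie in $G$. If the template has $s$ slots, $(**)$ gives at least $cn^s$ ways to fill them that satisfy the second and third conditions. By Proposition 3, the fourth condition removes only $o(n^s)$ of these.

Conditionally on the past, a useful game thus has probability at least $cn^{-e_\ell}$, where
$$e_1=d,\qquad e_\ell=\frac{2C}{A}-A+B\beta_{\ell-1}=d-\frac{Bx_{\ell-1}}A\quad(\ell\ge2).$$
Since $x_0=0$ and $x_\ell=Ah'+Bx_{\ell-1}$, in both cases
$$\alpha-e_\ell=1-\beta_\ell+(h-h')>0 .$$

Until fewer than $\eta_\ell n$ elements are unblocked, the useful draws stochastically dominate independent trials with success probability $cn^{-e_\ell}$. By (4), such trials give at least $n^{1-\beta_\ell}$ successes during the phase, except with summable probability. This proves the Claim.

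Finally, take $\ell=m$, both signs, and $Y$ the set of all $\eta_m$-interior outcomes. The second alternative in the Claim is impossible, since $\beta_m<0$. So all but $(6A+3)\eta_mn=\varepsilon n$ outcomes are blocked in both directions. This gives $(*)$. ∎

#### 7.2.4. Proof of Proposition 1

Fix an order $\succ'$ on $[n]$ with $|D_\eta|>n^{1-\gamma}$. Let $v(z)$ be the fraction of $w\in[n]$ with $z\succ^iw$ and $w\succ'z$. Each $z$ belongs to at least $n|\Delta(z)|$ inverted pairs. The average of $v$ is therefore at least $\eta n^{-\gamma}/2$.

Consider the games in which row 1 strictly dominates all other rows under $\succ^i$, and is strictly dominated by them under $\succ'$. By Jensen's inequality, their fraction among games on $[n]$ is
$$\Big(\frac1n\sum_zv(z)^{A-1}\Big)^{C}\ge cn^{-\gamma T}.$$
In such a game row 1 is played, and this refutes $\succ'$.

The probability that any such order survives phase 0 is thus at most $n!\exp(-cn^{\alpha-\gamma T})$. This is summable, because $\alpha-\gamma T=(\alpha+1)/2>1$. ∎

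#### 7.2.5. Proof of Proposition 2

In a column outside group $r$, row $r+1$ is one height above row $r$. Their true ranks differ by more than $2\eta$, and each moves by at most $\eta$. So row $r+1$ stays ahead.

In a column of group $r$, row $r$ truly leads row $r+1$ by at most $3(A-1)\eta$. One of the two entries is a pivot, and it moves by more than $3A\eta$ in favor of row $r+1$. The other moves by at most $\eta$. So the lead is reversed. ∎

#### 7.2.6. Proof of Proposition 3

Fix $\delta>0$, and take $\eta\le\min\{\delta,\zeta/(3A)\}$. Fix a pair of signs $(\sigma,\sigma')$. Since $C\ge2A$, there is a template on all columns in which every group has two blocks, with these two signs. It has $T-C+2A$ slots, and each group has an ordered pair of pivots. Put
$$\theta=\alpha-C+2A-2>A-1-1/A>1 .$$

Let $U$ be any set of at least $\delta n^2$ pairs of $\eta$-interior outcomes. By $(**)$, (4) and a union bound over $2^{n^2}$ sets, eventually, for every such $U$, phase 0 contains at least $c_0n^{2+\theta}$ draws that are $\eta$-cycles with all pivot pairs in $U$. Here $c_0>0$ is a constant. As in Section 7.2.2, it follows that all but $\delta n^2$ interior pairs are active in at least $c_0n^\theta$ drawn $\eta$-cycles. Call these pairs *tested*.

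Next fix a pair, and a set $D$ with $|D|\le\delta'n$. Count the draws that fit the template, have this pair as the pivots of some group, and have another slot in $D$. The mean is at most $K\delta'n^\theta$. Choose $\delta'$ so that $6K\delta'\le c_0$. By (4), the count reaches $c_0n^\theta$ with probability at most $2^{-c_0n^\theta}$. Since $\theta>1$, a union bound over $n^22^n$ choices shows that eventually all these counts are below $c_0n^\theta$.

Now take a tested pair and any order in $V^{i,1}$. By Proposition 1, $|D_\eta|\le\delta'n$. Hence the pair is active in some drawn $\eta$-cycle that has no other slot in $D_\eta$. By Proposition 2, the order cannot displace both members of the pair by more than $3A\eta$ in the directions $(\sigma,\sigma')$.

A $\zeta$-loose pair therefore either has a member that is not interior, or is untested for one of the four pairs of signs. Eventually there are at most $(13A+4)\delta n^2$ such pairs. Since $\delta$ was arbitrary, the result follows. ∎
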